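# Roots near Every Regular Partition in High-Dimensional Normal Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Root selection in normal mixture models rests on two beliefs: a spurious root owes its existence to a few observations, and a moderate number of starting values will find a desirable root. We show that both fail when the sample size $n$ is large compared with the dimension $p$ but small compared with $p^2$. We fit a fixed number $m$ of components with unrestricted covariance matrices to data whose quadratic forms are concentrated. One example is a normal mixture with a common covariance matrix, weights bounded below and arbitrarily separated means. We first prove that, with high probability, every partition into groups with non-negligible sizes and non-degenerate covariance matrices is reproduced by a local maximizer, up to a small fraction of the labels. Hence there are at least $m^{(1-o(1))n}$ local maximizers. The order $p^2$ is optimal. We then prove that, for $p\ll n\ll p^2/\log p$, the EM algorithm started from a random partition returns that partition with probability tending to one. Even with $e^{cp}$ such starts, no rule for selecting a root classifies better than random labelling.

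*Key words:* EM algorithm, High dimension, Normal mixture, Spurious local maximizer, Starting values.

## 1. Introduction

The likelihood equation of a normal mixture with unequal covariance matrices has many roots. In practice the EM algorithm is run from several starting values, and one of the resulting roots is chosen. The highest root may be spurious, and a spurious root is usually described as having a small or nearly singular component fitted to a few observations [12]. The usual remedies follow this description. Hathaway [9] and García-Escudero et al. [8] constrain the covariance matrices. Seo and Kim [13] compare the roots after deleting $k$ influential likelihood terms.

Any comparison of this kind needs a desirable root among those found. Seo and Kim [13, Section 6] point out this requirement, and note that the necessary number of starting values is not known in advance. They also report that spurious roots tend to be reached only from special starting values. We ask when these observations can be relied on.

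Several results show that multiple roots can cause trouble. Biernacki and Chrétien [3] proved that singularities attract nearby EM iterates. Améndola et al. [2] constructed univariate samples with arbitrarily many roots. Jin et al. [11] arranged component means so that the population likelihood has bad local maxima, which trap randomly started EM. Zhang et al. [18] showed that randomly started gradient EM can fail in high dimension despite a large separation. Davis et al. [7] gave evidence that polynomial-time clustering with an unknown common covariance matrix needs $n$ of order $p^2$.

The closest work concerns $k$-means. Slonim et al. [15] and Silva-Sánchez and Lederman [14] showed that typical partitions become fixed points in high dimension, because each observation attracts its own centre. That effect is of order $p/n$, and in the regime $p\gtrsim n$ the unrestricted normal mixture cannot be fitted at all. We use the same idea of self-influence. For covariance matrices the effect is of order $p^2/n$, so it appears at sample sizes far above the dimension.

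In this article we prove the following for fixed $m$, with high probability, under the concentration condition in Assumption 1. A partition is called regular if its groups have non-negligible sizes and non-degenerate covariance matrices.

1. If $p\ll n\ll p^2$, every regular partition is within $o(n)$ labels of the classification given by a local maximizer. Classification EM changes only $o(n)$ labels from every regular start.
2. If $p\ll n\ll p^2/\log p$, ordinary EM returns a random starting partition unchanged, and exponentially many random starts do not help.
3. If $p\ll n\ll p^{3/2}/\sqrt{\log p}$, ordinary EM changes only $O(n^2/p^2)$ labels from every regular start.

It is familiar that $p^2$ parameters are poorly estimated from fewer than $p^2$ observations. Our results concern a different failure: the existence of a root with a given classification says almost nothing about the data.

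The article is organized as follows. Section 2 gives a motivating calculation, and Section 3 describes the setting. Section 4 studies the roots, and Section 5 studies the algorithms. Section 6 contains a discussion. The proofs are in the Appendix.

## 2. A motivating example

The calculation in this section is informal and is not used in the proofs.

**Example 1.** Split the data at random into two groups of size $N=n/2$, and fit a normal density to each. Each fit uses about $p^2/2$ parameters. Compared with the normal density having the population moments, it gains about $p^2/(4N)$ in log density at each of its own observations. It loses about the same amount at each of the others.

Every observation therefore prefers its own group by log odds of about $p^2/n$, with a fluctuation of order $p/\sqrt n$. For $p=200$ and $n=2000$ the log odds are about 20, so the E-step gives back almost the same partition. The separation of the true means does not enter, since both groups contain nearly the same share of each true cluster.

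This calculation concerns one partition and one iteration. Neighbouring partitions are just as stable, so nothing pulls a changed label back, and small changes might accumulate. The proofs must exclude this, and must also cover partitions chosen after seeing the data.

## 3. Regular partitions and the EM algorithm

### 3.1. Model and algorithms

Let $x_1,\dots,x_n$ be independent copies of a random vector $X\in\mathbb R^p$ with nonsingular covariance matrix. Let $S$ be the sample covariance matrix, with divisor $n$. For fixed $m\ge2$ the log-likelihood is
$$\ell(\theta)=\sum_{i=1}^n\log\sum_{j=1}^m\pi_j\,\phi(x_i;\mu_j,\Sigma_j),$$
where the weights $\pi_j$ are positive and sum to one, and the $\Sigma_j$ are arbitrary positive definite matrices.

Let $W(\theta)=(w_{ij}(\theta))$ be the matrix of posterior probabilities. The *classification* of $\theta$ gives observation $i$ the label $j$ maximizing $w_{ij}(\theta)$, with ties going to the smallest label. For an $n\times m$ matrix $W$ whose rows are probability vectors, let $\theta(W)$ consist of the weighted proportions, means and covariance matrices.

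A *partition* is a vector $z\in\{1,\dots,m\}^n$, with indicator matrix $Z$. We write $\rho(z,v)$ for the number of labels in which $z$ and $v$ differ. A *random partition* has independent uniform labels, independent of the data. This is the first random-start method of [13, Section 5.1].

EM started from $z$ is the iteration $W^0=Z$, $W^{t+1}=W(\theta(W^t))$. Classification EM, or CEM [5], replaces each $W^{t+1}$ by the indicator matrix of the corresponding classification.

### 3.2. Assumption on the data

The roots and both algorithms are affine equivariant. We therefore standardize $X$ to have mean zero and identity covariance matrix, and put $y=(1,X')'$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 1.** There is a constant $L\ge1$ such that, for every nonzero symmetric matrix $M$ and every $t>0$,
$$P\big(|y'My-\operatorname{tr}M|>t\big)\le2\exp\left\{-\min\left(\frac{t^2}{L^2\|M\|_F^2},\frac{t}{L\|M\|}\right)\right\}.$$

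**Example 2.** Suppose the standardized $X$ is a normal mixture whose components satisfy $|\mu_h|\le K$ and $\|\Sigma_h-I\|_F\le K$. Given the component, $y'My-\operatorname{tr}M$ is the sum of three terms:

- a centred Gaussian quadratic form, covered by the Hanson–Wright inequality [16, Theorem 6.2.1];
- a normal variable with standard deviation at most $C_K\|M\|$;
- a constant of size at most $C_K\|M\|_F$.

Hence Assumption 1 holds with $L$ depending only on $K$.

In particular, consider a mixture with a common covariance matrix and weights at least $\alpha$. After standardization, $I-\Sigma_h$ equals $\sum_g\pi_g\mu_g\mu_g'$, which has rank at most $1/\alpha$ and eigenvalues in $[0,1]$. Thus we can take $K=\alpha^{-1/2}$, however far apart the means are.

### 3.3. Regular partitions

For $0<\kappa<1$, call $z$ *$\kappa$-regular* if
$$\sum_{i:z_i=j}(a+b'x_i)^2\ge\kappa\sum_{i=1}^n(a+b'x_i)^2\qquad\text{for all }j,\ a\in\mathbb R,\ b\in\mathbb R^p.$$
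Each group of such a partition has size at least $\kappa n$ and covariance matrix $\succeq\kappa S$.

Conversely, group sizes at least $\alpha n$ and group covariance matrices $\succeq\beta S$, with $\beta\le1$, imply regularity with $\kappa=\alpha^2\beta/3$. To see this, note that the squared difference between a group mean of $b'x$ and its overall mean is at most $b'Sb/\alpha$.

**Remark 1.** Suppose in addition that $b'X$ has a density bounded by $L$ for every unit vector $b$. This holds, after enlarging $L$, for a normal mixture with all $\Sigma_h\succeq\beta\operatorname{Cov}(X)$. Then, for $n/p$ large and with probability at least $1-e^{-cn}$, *every* partition with group sizes at least $\alpha n$ is $\kappa$-regular, where $\kappa=\kappa(L,\alpha)$.

Indeed, take a unit vector $u=(a,b')'$ and a small $\delta$. Then $P(|u'y|\le\delta)\le2L\sqrt\delta+4\delta$, by the density bound if $|b|\ge\sqrt\delta$ and by Chebyshev's inequality otherwise. Slabs have VC dimension $O(p)$. By the uniform law of large numbers [16, Section 8.3], for small $\delta$ each slab $\{|u'y|\le\delta\}$ contains at most $\alpha n/2$ observations. Every group then has $\sum(u'y_i)^2\ge\alpha\delta^2n/2$, while the full sum is at most $5n/4$ by (A.5) below.

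## 4. Roots near every regular partition

Put
$$\eta=\sqrt{p/n}+\sqrt n/p,$$
which is small exactly when $p\ll n\ll p^2$.

**Theorem 1.** *Under Assumption 1 there are positive constants $c,C,C_0$, depending only on $L,m,\kappa$, with the following property. Let $C_0p\le n\le p^2/C_0$. With probability at least $1-1/n$, for every $\kappa$-regular partition $z$ there is a local maximizer $\hat\theta$ of $\ell$, with classification $v$, such that*

*(a) $\rho(v,z)\le C\eta n$;*

*(b) $w_{iv_i}(\hat\theta)\ge1-\exp(-cp^2/n)$ for every $i$;*

*(c) $\hat\pi_j\ge\kappa/4$ and $(\kappa/5)S\preceq\hat\Sigma_j\preceq(7/\kappa)S$ for every $j$.*

**Proof.** See Appendix A.3.

No cluster structure is assumed. If the data do have $m$ clusters, each of non-negligible size and satisfying Remark 1, the theorem gives a root that nearly reproduces the true labels $z^*$. It gives an equally sharp root for every other regular partition.

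When true labels $z^*\in\{1,\dots,m\}^n$ exist, the *accuracy* of a partition is its fraction of agreements with $z^*$, maximized over permutations of the labels. A random partition has accuracy about $1/m$.

**Corollary 1.** *Under Assumption 1, for every $\varepsilon\in(0,1)$ there is $C_0=C_0(L,m,\varepsilon)$ with the following property. Let $C_0p\le n\le p^2/C_0$. With probability at least $1-2/n$, the likelihood has at least $m^{(1-\varepsilon)n}$ local maximizers with distinct classifications and with*
$$|\hat\pi_j-1/m|\le\varepsilon,\qquad(1-\varepsilon)S\preceq\hat\Sigma_j\preceq(1+\varepsilon)S\qquad(j=1,\dots,m).$$
*If true labels exist, these maximizers can all be taken to have accuracy at most $1/m+\varepsilon$.*

**Proof.** See Appendix A.4.

These roots have no small component and no nearly singular covariance matrix. The following counting argument, in the manner of Cover [6], shows that the order $p^2$ in Theorem 1 cannot be increased.

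**Proposition 1.** *For every $\varepsilon>0$ there is $C=C(m,\varepsilon)$ such that the following holds for any data set with $n\ge Cp^2$. All but a fraction $e^{-\varepsilon^2n}$ of the partitions agree with the classification of every $\theta$ in at most $(1/m+\varepsilon)n$ labels.*

**Proof.** See Appendix A.4.

## 5. Starting values and root selection

We now show that the algorithms stop near their starting partitions. For CEM this holds over the whole range of Theorem 1.

**Theorem 2.** *Under the conditions of Theorem 1, with probability at least $1-1/n$, CEM started from any $\kappa$-regular partition is defined at every iteration and makes at most $C\eta n$ reassignments in total.*

**Proof.** See Appendix A.5.

For ordinary EM started from $z$, say that observation $i$ is *disturbed* if $w^t_{iz_i}<1-n^{-3}$ at some iteration $t$. There is no limit on the number of iterations.

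**Theorem 3.** *Under Assumption 1 there are positive constants $c,C,C_0$, depending only on $L,m,\kappa$, with the following property. Let $C_0p\le n\le p^2/(C_0\log p)$. There is an event $\Omega$ with $P(\Omega)\ge1-1/n$ such that, for each fixed partition $z$ and each integer $1\le s\le cp/\log p$,*
$$P(\Omega,\ z\text{ is }\kappa\text{-regular, and EM from }z\text{ disturbs at least }s\text{ observations})\le e^{-csp^2/n}.\tag{5.1}$$
*On $\Omega$, a run from a $\kappa$-regular partition that disturbs fewer than $s$ observations is defined at every iteration, stays in a compact parameter set, and has only roots as limit points. Moreover:*

*(a) Take $\kappa=1/(2m)$. EM from a random partition disturbs no observation, with probability at least $1-1/n-e^{-cn}-e^{-cp^2/n}$.*

*(b) If also $n\le p^{3/2}/(C_0\sqrt{\log p})$, then with probability at least $1-2/n$, EM disturbs at most $Cn^2/p^2$ observations from every $\kappa$-regular partition.*

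**Proof.** See Appendix A.6.

Part (b) allows the start to depend on the data in any way. For example, in that range EM essentially reproduces a regular $k$-means partition, whether it is right or wrong.

**Corollary 2.** *Suppose that Assumption 1 holds and true labels exist. For every $\varepsilon>0$ there are $c,C_0>0$, depending only on $L,m,\varepsilon$, with the following property. Run one of the algorithms from $R$ random partitions, where*

*(a) for EM, $C_0p\le n\le p^2/(C_0\log p)$ and $\log R\le c\min\{n,\ p^3/(n\log p)\}$;*

*(b) for CEM, $C_0p\le n\le p^2/C_0$ and $\log R\le cn$.*

*With probability at least $1-2/n$, every iterate and every limit point of every run has accuracy at most $1/m+\varepsilon$.*

**Proof.** See Appendix A.7.

The minimum in (a) is at least $p$, so $e^{cp}$ starts are always covered. The conclusion holds for all the roots found. It therefore applies to the highest of them, to both $k$-deleted estimators of [13], and to any other selection rule. By Example 2, the constants do not depend on the separation of the means in a mixture with a common covariance matrix.

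## 6. Discussion

For $p\ll n\ll p^2$ and data satisfying Assumption 1, spurious roots cannot be identified with roots near the boundary of the parameter space. The roots of Corollary 1 lie strictly inside any fixed constraint that bounds the eigenvalues of $\Sigma_j\Sigma_h^{-1}$ below by a number less than one. Posterior probabilities close to zero and one are not evidence of clusters either, since Theorem 1 also applies to a single normal population.

In this range the starting partition should be treated as the clustering method itself. It should be obtained from additional structure, such as a reduction of the dimension or a restricted covariance model.

Some questions remain open. For ordinary EM, we have not covered random starts between $p^2/\log p$ and $p^2$, or arbitrary regular starts beyond $p^{3/2}/\sqrt{\log p}$. The range in Theorem 3(a) is optimal up to the logarithmic factor, by Proposition 1. That proposition shows that EM must leave a random start when $n\gg p^2$, but not that it reaches a desirable root. Finally, Assumption 1 excludes components whose covariance matrices differ by a large amount in Frobenius norm.

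## Appendix: Proofs

### A.1. Notation and basic identities

The data are standardized as in Section 3.2. Put
$$d=p+1,\quad\gamma=d^2/n,\quad y_i=(1,x_i')',\quad Q_i=y_iy_i'-I,\quad\langle M_1,M_2\rangle=\operatorname{tr}(M_1'M_2).$$
The constants $c,C$ and those in $O(\cdot)$ depend only on $L,m,\kappa$, and may change from line to line. We choose $C_0$ last, so that $\eta$ is as small, and $p$ and $\gamma$ are as large, as needed. We will use $\gamma\le d$, $\eta\gamma\ge1$ and $\eta\ge2p^{-1/4}$. The last inequality gives $\sqrt{(\log n)/d}=O(\eta)$.

For $w\in[0,1]^n$ define
$$N(w)=\sum_iw_i,\qquad B(w)=\sum_iw_iy_iy_i',\qquad A(w)=B(w)/N(w).$$
Write $\mathbf 1_J$ for the indicator vector of a set $J$, and $\mathbf 1$ for the vector of ones.

Suppose that $B(w)$ is positive definite. The weighted covariance matrix is the Schur complement of the top left entry of $A$. Its determinant is $\det A$, and the squared Mahalanobis distance of $x_i$ is $y_i'A^{-1}y_i-1$. Define
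$$\sigma_i(w)=\log N-\tfrac12\log\det A-\tfrac12y_i'A^{-1}y_i,\qquad G(w)=N\log N-\tfrac N2\log\det A.\tag{A.1}$$
If $W$ has columns $w_1,\dots,w_m$, one EM step gives $w^+_{ij}\propto\exp\sigma_i(w_j)$.

Differentiating $G=(1+d/2)N\log N-(N/2)\log\det B$ gives
$$\partial G/\partial w_i=\sigma_i(w)+1+d/2.\tag{A.2}$$
The second derivative in a direction $v$, with $\nu=\sum_iv_i$, is
$$\partial_v^2G=\frac{\nu^2}N+\frac1{2N}\Big\|A^{-1/2}\Big(\sum_iv_iQ_i-\nu(A-I)\Big)A^{-1/2}\Big\|_F^2.\tag{A.3}$$

Following Hathaway [10], put
$$H(W)=-\sum_{i,j}w_{ij}\log w_{ij},\qquad F(W)=\sum_jG(w_j)+H(W).$$
The function $\sum_{i,j}w_{ij}\log\{\pi_j\phi(x_i;\mu_j,\Sigma_j)\}+H(W)$ has maximum $\ell(\theta)$ over $W$, attained at $W(\theta)$. It has maximum $F(W)+c_0$ over $\theta$, attained at $\theta(W)$, where $c_0$ is a constant.

We need two probability bounds. Assumption 1 implies $E\exp\{|\langle Q_i,M\rangle|/(C\|M\|_F)\}\le2$. This extends to non-symmetric $M$ by symmetrization. For fixed $J$, $M$ and $t>0$, Markov's inequality gives
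$$P\Big(\sum_{i\in J}|\langle Q_i,M\rangle|>C(|J|+t)\|M\|_F\Big)\le e^{-t}.\tag{A.4}$$

The unit sphere has a $1/4$-net of size at most $9^d$, and the norm of a symmetric matrix is at most twice the maximum of its absolute quadratic form on that net. Bernstein's inequality [16, Section 2.8] therefore gives, for a random partition $z$ and $0<\varepsilon<1$,
$$P\big(\|B(\mathbf 1_{\{z=j\}})/n-I/m\|>\varepsilon\big)\le2\cdot9^de^{-c\varepsilon^2n}.\tag{A.5}$$
The same bound holds for $\|B(\mathbf 1)/n-I\|$. In particular, a random partition is $1/(2m)$-regular with probability at least $1-e^{-cn}$.

### A.2. Estimates that hold for all weights

Part (iv) of the next lemma says that the matrices $Q_i$ are nearly orthogonal. It is an elementary form of the restricted isometry bounds in [1], and uses the same decoupling idea.

**Lemma 1.** *Let $C_0p\le n\le p^2/C_0$. On an event $\Omega$ of probability at least $1-1/n$:*

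*(i) $\big||y_i|^2-d\big|\le C\sqrt{d\log n}$ for all $i$, and $|y_i'y_l|\le C\sqrt{d\log n}$ for all $i\ne l$.*

*(ii) $\frac34nI\preceq B(\mathbf 1)\preceq\frac54nI$, and $\|B(\mathbf 1_J)\|\le C\{d+|J|\log(en/|J|)\}$ for all nonempty $J$.*

*(iii) $\sum_i|\langle Q_i,M\rangle|\le Cn\|M\|_F$ for all $M$ of rank at most $r=\lfloor n/d\rfloor$.*

*(iv) For all $s$ and all $v\in[-1,1]^n$ with at most $s$ nonzero entries,*
$$\Big|\big\|\textstyle\sum_iv_iQ_i\big\|_F^2-d^2|v|^2\Big|\le C\eta sd^2.$$

**Proof.** We show that each part fails with probability $O(n^{-2})$.

(i) Apply Assumption 1 with $M=I$. Then, conditionally on $y_l$, apply it with $M=y_ly_l'/|y_l|^2$. Take a union bound over the indices.

(ii) The first statement follows from (A.5). For the second, apply (A.4) with $M=uu'$ and $t=4\{d+|J|\log(en/|J|)\}$. Take a union bound over $u$ in the net and over $J$.

(iii) The $d\times d$ matrices of rank at most $r$ and unit Frobenius norm have a $1/4$-net, within that set, of size at most $36^{(2d+1)r}\le36^{3n}$ [4, Lemma 3.1]. By (A.4) with $t=12n$, the bound holds on the net. The difference between a matrix and its nearest net point is a sum of two matrices, each of rank at most $r$ and norm at most $1/4$. Thus the supremum is at most twice the maximum on the net.

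(iv) By (i), $\|Q_i\|_F^2=|y_i|^4-2|y_i|^2+d=d^2(1+O(\eta))$. It remains to bound
$$\Delta_s=\max_v\Big|\sum_{i\ne l}v_iv_l\langle Q_i,Q_l\rangle\Big|.$$
The sum is affine in each coordinate, so we may take $v\in\{0,\pm1\}^n$. Averaging over random divisions of the support into two parts gives
$$\Delta_s\le4\max\Big|\Big\langle\sum_{i\in U}v_iQ_i,\sum_{l\in V}v_lQ_l\Big\rangle\Big|,$$
where $U$ and $V$ are disjoint and $|U|+|V|\le s$.

Put $\lambda_s=s\log(4en/s)$. There are at most $e^{\lambda_s}$ choices of $U$, $V$ and the signs. For each choice, condition on the observations in $V$ and apply (A.4) with $t=4\lambda_s$. Also $\|\sum_{l\in V}v_lQ_l\|_F^2\le2sd^2+\Delta_s$. Outside an event of probability at most $\sum_se^{-3\lambda_s}\le n^{-2}$, we obtain for every $s$
$$\Delta_s\le C\lambda_s(2sd^2+\Delta_s)^{1/2}.$$
Hence $\Delta_s\le C(\lambda_s\sqrt s\,d+\lambda_s^2)$. Since $\lambda_s\le C\sqrt{sn}$, this is at most $C\eta sd^2$. ∎

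Call $w\in[0,1]^n$ *admissible* if $B(w)\succeq\kappa nI/4$.

**Lemma 2.** *There are constants $\varepsilon_0,c_1,C_1>0$ such that the following hold on $\Omega$.*

*(i) If $w$ is admissible, then $\kappa n/4\le N\le n$, the eigenvalues of $A$ lie in $[\kappa/4,5/\kappa]$, and $\|A-I\|_F^2+\|A^{-1}-I\|_F^2\le C\gamma$.*

*(ii) If $w$ is admissible, then both $\operatorname{tr}(A-I)-\log\det A$ and $\operatorname{tr}(A^{-1}-I)+\log\det A$ equal*
$$\frac{d^2|w|^2}{2N^2}+O(\eta\gamma).$$

*(iii) If $w$ is admissible and $v\in\{0,\pm1\}^n$ has exactly $s\le\varepsilon_0n$ nonzero entries, then $\partial_v^2G(w)\ge c_1\gamma s$.*

*(iv) Let $z$ be $\kappa$-regular and $|J|\le\varepsilon_0n$. If $w_l\ge1/2$ for all $l\notin J$ with $z_l=j$, then $w$ is admissible.*

*(v) If $W$ and an indicator matrix $Z$ have admissible columns, then $F(W)\le F(Z)+C_1\eta d^2$.*

**Proof.** The bounds on $N$ and on the eigenvalues follow from admissibility and Lemma 1(ii). Put $E=A-I=N^{-1}\sum_iw_iQ_i$. Lemma 1(iv) gives
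$$\|E\|_F^2=d^2|w|^2/N^2+O(\eta\gamma)=O(\gamma),$$
which completes (i).

(ii) Let $E_1$ be the part of the spectral decomposition of $E$ belonging to its $r$ eigenvalues of largest modulus. By Lemma 1(iii),
$$\|E_1\|_F^2=\langle E,E_1\rangle\le C\|E_1\|_F.$$
Thus $\|E_1\|_F\le C$, and all the other eigenvalues are at most $C/\sqrt r=O(\eta)$ in modulus. Summing over the eigenvalues $\lambda$ of $E$ gives
$$\sum|\lambda|^3\le C+C\eta\gamma=O(\eta\gamma).$$
On the range allowed by (i), both $\lambda-\log(1+\lambda)$ and $(1+\lambda)^{-1}-1+\log(1+\lambda)$ equal $\lambda^2/2+O(|\lambda|^3)$. This proves (ii).

(iii) By Lemma 1(iv) and part (i),
$$\Big\|\sum_iv_iQ_i-\nu E\Big\|_F\ge d\sqrt s\,\big\{(1-C\eta)^{1/2}-C\sqrt{s/n}\big\}\ge\tfrac12d\sqrt s$$
when $\varepsilon_0$ is small. Now use (A.3), $N\le n$ and $\|A\|\le5/\kappa$.

(iv) For small $\varepsilon_0$, Lemma 1(ii) gives $\|B(\mathbf 1_J)\|\le\kappa n/4$. Regularity gives $B(\mathbf 1_{\{z=j\}})\succeq3\kappa nI/4$. Hence
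$$B(w)\succeq\tfrac12\{B(\mathbf 1_{\{z=j\}})-B(\mathbf 1_J)\}\succeq\kappa nI/4.$$

(v) Write $N_j=N(w_j)$ and $A_j=A(w_j)$. The sum $\sum_jN_j\operatorname{tr}(A_j-I)=\sum_i(|y_i|^2-d)$ does not depend on $W$. Both $H(W)$ and $\sum_jN_j\log(N_j/n)$ are $O(n)$, and $n\le\eta d^2$. Hence (ii) gives
$$F(W)=\text{const}+\frac{d^2}4\sum_j\frac{|w_j|^2}{N_j}+O(\eta d^2).$$
Finally $|w_j|^2\le N_j$, with equality for indicator vectors. ∎

### A.3. Proof of Theorem 1

Work on $\Omega$ and fix a $\kappa$-regular $z$. Put $\xi=\exp(-c_1\gamma/16)<1/2$. For a partition $v$, define the cell
$$\mathcal C(v)=\{W:\ w_{iv_i}\ge1-\xi\text{ for all }i\}.$$
If $\rho(v,z)\le\varepsilon_0n$, all columns of all matrices in $\mathcal C(v)$ are admissible, by Lemma 2(iv). By compactness we can choose $(v,W)$ to maximize
$$F(W)-\frac{c_1\gamma}8\rho(v,z)\qquad\text{subject to }\rho(v,z)\le\varepsilon_0n,\quad W\in\mathcal C(v).$$
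Comparison with $(z,Z)$ and Lemma 2(v) give
$$\rho(v,z)\le8C_1\eta n/c_1\le\varepsilon_0n-1.\tag{A.6}$$

We claim that $w_{iv_i}>1-\xi$ for every $i$. Suppose instead that $w_{ia}=1-\xi$, where $a=v_i$. Some $b\ne a$ has $w_{ib}\ge\xi/m$. Let $W_t$ be obtained by moving mass $t$ from column $a$ to column $b$ in row $i$.

For small negative $t$ the matrix $W_t$ stays in $\mathcal C(v)$. So the derivative of $F(W_t)$ at zero is nonnegative. The derivative of $H(W_t)$ at zero is $\log(w_{ia}/w_{ib})\le\log(m/\xi)$. Therefore the derivative of $\sum_jG$ at zero is at least $-\log(m/\xi)$.

For $0\le t\le1-\xi$ the columns remain admissible, by (A.6) and Lemma 2(iv). By Lemma 2(iii), the second derivative of $\sum_jG$ is at least $2c_1\gamma$. The entropy of one row changes by at most $\log m$. Consequently, for large $\gamma$,
$$F(W_{1-\xi})-F(W)\ge\frac{c_1\gamma}4-\log\frac{m^2}\xi>\frac{c_1\gamma}8.$$
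The matrix $W_{1-\xi}$ belongs to the cell obtained by changing $v_i$ to $b$. That cell is allowed by (A.6), and the penalty increases by at most $c_1\gamma/8$. This contradicts maximality and proves the claim.

Thus $W$ is a local maximizer of $F$ among all matrices whose rows are probability vectors. Its entries are positive, because the entropy has infinite slope at zero while $G$ is smooth. Stationarity and (A.2) give $W=W(\hat\theta)$, where $\hat\theta=\theta(W)$.

For $\theta$ near $\hat\theta$ we have $W(\theta)\in\mathcal C(v)$, and hence
$$\ell(\theta)\le F(W(\theta))+c_0\le F(W)+c_0=\ell(\hat\theta).$$
So $\hat\theta$ is a local maximizer with classification $v$. Parts (a) and (b) follow from (A.6) and the definition of the cell.

For (c), note that the eigenvalues of a Schur complement lie between the extreme eigenvalues of the full matrix. The bounds then follow from Lemmas 1(ii) and 2(i). ∎

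### A.4. Proofs of Corollary 1 and Proposition 1

**Corollary 1.** Take $\kappa=1/(2m)$ and a small $\delta>0$. Let $\mathcal Z$ consist of the partitions with $\|B(\mathbf 1_{\{z=j\}})/n-I/m\|\le\delta$ for all $j$. If true labels exist, also require accuracy at most $1/m+\varepsilon/2$.

By (A.5) and Hoeffding's inequality, a random partition lies outside $\mathcal Z$ with exponentially small probability. By Markov's inequality, $\mathcal Z$ contains at least half of all partitions with probability at least $1-1/n$.

Each $z\in\mathcal Z$ is $\kappa$-regular. The root supplied by Theorem 1 has posterior probabilities within $\xi$ of $Z$ outside a set $J$ of size at most $C\eta n$. Thus, for large $C_0$,
$$\|B(w_j)-B(\mathbf 1_{\{z=j\}})\|\le\|B(\mathbf 1_J)\|+2\xi n\le\delta n.$$
Taking Schur complements gives the stated bounds when $\delta$ is small. The accuracy changes by at most $C\eta\le\varepsilon/2$.

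A given classification is within $C\eta n$ labels of at most $m^{\varepsilon n/2}$ partitions when $\eta$ is small. Hence at least $\frac12m^{n-\varepsilon n/2}\ge m^{(1-\varepsilon)n}$ distinct classifications occur. ∎

**Proposition 1.** A classification is determined by the signs of $m(m-1)/2$ quadratic polynomials. These polynomials belong to a space of dimension $D=(p+1)(p+2)/2$. By the Sauer–Shelah lemma, at most $(en/D)^{Dm^2/2}$ classifications are possible. This is at most $e^{\varepsilon^2n}$ when $n/p^2$ is large.

A random partition agrees with a fixed one in more than $(1/m+\varepsilon)n$ labels with probability at most $e^{-2\varepsilon^2n}$. A union bound completes the proof. ∎

### A.5. Proof of Theorem 2

Work on $\Omega$ and let $k=\lfloor C_1\eta n/c_1\rfloor+1\le\varepsilon_0n$. Suppose that CEM makes at least $k$ reassignments. Follow it until exactly $k$ have been made, carrying out only part of the last step if necessary. By Lemma 2(iv), the columns of all these indicator matrices are admissible, as are those on the segments joining consecutive ones.

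Consider a step with $s$ reassignments. Each moves an observation to a column with a score at least as large as its current score. By (A.2), the derivative of $\sum_jG$ at the start of the segment is nonnegative. Each reassignment changes two entries, so Lemma 2(iii) bounds the second derivative below by $2c_1\gamma s$.

The entropy vanishes at both ends of the segment. Thus the step increases $F$ by at least $c_1\gamma s$. The total increase is at least $c_1\gamma k>C_1\eta d^2$, contradicting Lemma 2(v). So fewer than $k$ reassignments occur, and every iterate has admissible columns. ∎

### A.6. Proof of Theorem 3

Fix $z$ and a small constant $\delta>0$, to be chosen below. Let $J$ be a set of size $s\le\delta^2d/\log n$. Let $b_j$ be the indicator vector of $\{l\notin J:z_l=j\}$, and write
$$N_j=N(b_j),\qquad B_j=B(b_j),\qquad A_j=A(b_j),\qquad D_j=A_j^{-1}-I.$$
These quantities do not involve the observations in $J$. Call $i\in J$ *typical for $J$* if
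$$|\langle Q_i,D_j\rangle|\le\delta\gamma\quad\text{and}\quad|D_jy_i|^2\le\delta^2d\qquad\text{for every }j.\tag{A.7}$$

**Lemma 3.** *Suppose that $\Omega$ holds, $z$ is $\kappa$-regular, and $i$ is typical for $J$. Let $W$ satisfy $w_{lz_l}\ge1-n^{-3}$ for $l=i$ and for all $l\notin J$. If $\delta$ and $\eta$ are small enough, then*
$$\sigma_i(w_a)-\sigma_i(w_b)\ge\gamma/2\qquad\text{for }a=z_i\text{ and all }b\ne a.$$

**Proof.** All the weight vectors below are admissible, by Lemma 2(iv). The constants in $O(\cdot)$ do not depend on $\delta$.

Rounding row $i$ and the rows outside $J$ to zero and one changes each $N(w_j)$ and $B(w_j)$ by a relative amount $O(n^{-3})$. It changes each score by $O(1)$. We may therefore assume that $w_j=b_j+u_j$ for $j\ne a$, and $w_a=b_a+u_a+e_i$. Here $u_j$ is supported on $J\setminus\{i\}$ and $e_i$ is the $i$th coordinate vector. We compute the score in three steps.

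*Step 1: the fit without $J$.* We have
$$y_i'A_j^{-1}y_i=|y_i|^2+\operatorname{tr}D_j+\langle Q_i,D_j\rangle.$$
Since $|b_j|^2=N_j$, Lemma 2(ii) and (A.7) give
$$\sigma_i(b_j)=\log n-\frac{|y_i|^2}2-\frac{d^2}{4N_j}+O((\delta+\eta)\gamma).\tag{A.8}$$

*Step 2: the other observations in $J$.* Put $U=B(u_j)\succeq0$. Adding $u_j$ changes $N$ by at most $s$. It changes $\log\det B$ by at most $\operatorname{tr}(B_j^{-1}U)=O(sd/n)$. Moreover,
$$0\le y_i'\{B_j^{-1}-(B_j+U)^{-1}\}y_i\le y_i'B_j^{-1}UB_j^{-1}y_i\le N_j^{-2}\sum_{l\in J\setminus\{i\}}(y_l'A_j^{-1}y_i)^2.$$
By Lemma 1(i), (ii) and (A.7), the last sum is at most
$$2\sum_{l\in J\setminus\{i\}}(y_l'y_i)^2+2\|B(\mathbf 1_J)\|\,|D_jy_i|^2\le Csd\log n+C\delta^2d^2\le C\delta^2d^2.$$
Also $sd/n\le\delta^2\gamma$. Substituting in (A.1), we find
$$\sigma_i(b_j+u_j)=\sigma_i(b_j)+O(\delta^2\gamma).\tag{A.9}$$
The same estimates show that $y_i'A^{-1}y_i$ changes by $O(\delta^2\gamma)$. Since $\gamma\le d$ and $|y_i'D_jy_i|\le2\delta d$, it follows that
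$$y_i'A(b_j+u_j)^{-1}y_i=d\{1+O(\delta+\eta)\}.$$

*Step 3: observation $i$ itself.* Consider $w(t)=b_a+u_a+te_i$ for $0\le t\le1$, and put $q(t)=y_i'A(w(t))^{-1}y_i$. The Sherman–Morrison formula gives
$$q(t)=\frac{N(w(t))\,h}{1+th},\qquad h=y_i'B(w(0))^{-1}y_i=O(d/n).$$
Thus $q(t)=d\{1+O(\delta+\eta)\}$ and $N(w(t))=N_a\{1+O(\eta)\}$. By (A.2) and (A.3),
$$\sigma_i(w(1))-\sigma_i(w(0))=\int_0^1\frac{(q(t)-1)^2+d+1}{2N(w(t))}\,dt=\frac{d^2}{2N_a}+O((\delta+\eta)\gamma).\tag{A.10}$$

Combining (A.8)–(A.10),
$$\sigma_i(w_a)-\sigma_i(w_b)=\frac{d^2}{4N_a}+\frac{d^2}{4N_b}+O((\delta+\eta)\gamma).$$
Since $N_a+N_b\le n$, the first two terms sum to at least $\gamma$. ∎

We now fix $\delta$ as in Lemma 3. Choose $c$ small enough that $s\le cp/\log p$ implies $s\le\delta^2d/\log n$. In the range of the theorem, $\gamma\ge(C_0/2)\log n$.

Suppose that $\Omega$ holds, $z$ is regular, and at least $s$ observations are disturbed. Order the observations by the time of their first disturbance, breaking ties arbitrarily. Let $J$ consist of the first $s$.

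Take $i\in J$, first disturbed at time $t$. In $W^{t-1}$, row $i$ and all rows outside $J$ are still undisturbed. If $i$ were typical for $J$, Lemma 3 would give
$$w^t_{iz_i}\ge1-me^{-\gamma/2}\ge1-n^{-3},$$
a contradiction. Hence no member of $J$ is typical.

By Lemma 2(i) and (iv), the following event also occurs:
$$\mathcal E_J=\{A_j\text{ is invertible},\ \|D_j\|\le C\text{ and }\|D_j\|_F^2\le C\gamma\text{ for all }j\}.$$

Now fix any $J$ of size $s$. The event $\mathcal E_J$ depends only on the observations outside $J$. Condition on these observations, and suppose that $\mathcal E_J$ holds.

By Assumption 1 with $M=D_j$, the first inequality in (A.7) fails with probability at most $2e^{-c\gamma}$. For the second, use $M=D_j^2$. For large $C_0$ we have
$$\operatorname{tr}M\le C\gamma\le\delta^2d/2,\qquad\|M\|\le C,\qquad\|M\|_F^2\le C\gamma.$$
Since $\gamma\le d$, that inequality also fails with probability at most $2e^{-c\gamma}$.

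The observations in $J$ are conditionally independent. A union bound over $J$ therefore bounds the probability in (5.1) by
$$(4mn\,e^{-c\gamma})^s\le e^{-c\gamma s/2}.$$
This proves (5.1).

If fewer than $s$ observations are disturbed, Lemma 2(iv) makes every column of every iterate admissible. The parameters then stay in a compact set. By monotonicity and continuity of EM, their limit points are roots [17].

For (a), condition on the random partition, take $s=1$ in (5.1), and use (A.5).

For (b), take $s=\lceil(1+\log m)n^2/(cp^2)\rceil$. This is at most $cp/\log p$ when $C_0$ is large. Summing (5.1) over all $m^n$ partitions gives at most $e^{-n}$. ∎

### A.7. Proof of Corollary 2

A random partition is $1/(2m)$-regular except with probability $e^{-cn}$. Its accuracy exceeds $1/m+\varepsilon/2$ with probability at most $m!\,e^{-\varepsilon^2n/2}$.

For EM, use (5.1) with $s=\lfloor cp/\log p\rfloor\le\varepsilon n/2$. The probability that $\Omega$ holds and a given regular start disturbs $s$ observations is at most $\exp\{-cp^3/(n\log p)\}$, after decreasing $c$. Undisturbed observations keep their starting labels in every iterate and every limit point.

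For CEM, Theorem 2 bounds the number of changed labels by $C\eta n\le\varepsilon n/2$ on $\Omega$.

In both cases, take a union bound over the $R$ starts and add $P(\Omega^c)\le1/n$ once. ∎
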